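# Allocating Temporal Resolution in Risk-Sensitive Evaluation: The Minimax Error of Every Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a policy in continuous time means spending a limited number of measurements on trajectories that are never seen in full. For the expected return, this is known to create a trade-off between the step-size and the number of trajectories. For a nonlinear utility of the return, existing guarantees concern particular estimators or particular families of utilities. We determine the minimax error for every integrable utility with compact support, over reward processes of Hölder regularity $H\in[0,1)$ whose return has a bounded density. When trajectories are read forward in time, the error equals an explicit approximation functional up to constants, and adaptivity does not help. When they can be replayed, we find the error up to constants for $H<1/2$ and up to a logarithm for $H\ge1/2$. In particular, $B$ forward measurements give error $O(B^{-1/2})$ if and only if the utility lies in the Besov space $\mathcal B^{1/(2H+1)}_{2,1}$. With replay and $H<1/2$, the space is $\mathcal B^{1/(2H+1)}_{1,1}$. The same characterization holds for nested simulation.

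## 1 Introduction

Many decisions about a continuous-time system depend on more than its average performance. An operator may ask how likely the accumulated cost is to stay below a limit, and a risk-averse agent ranks policies by expected utility. Such criteria have the form $\mathbb E\varphi(G)$, where the return $G$ is the time integral of a reward. The return is never observed. It must be inferred from point measurements, and each of these has a cost.

Zhang et al. (2023) studied the expected return of linear quadratic systems. Their idea was to fix the total number $B$ of measurements and treat the step-size $h$ as a decision variable. On a finite horizon, the Monte-Carlo estimator then has squared error of order $h^2+1/(hB)$. We use this idea on a question they do not consider: *given a nonlinear $\varphi$, what is the smallest error that any method can reach with $B$ measurements, and for which $\varphi$ is it of the canonical order $B^{-1/2}$?* To our knowledge, no answer for general $\varphi$ was available, even in the much studied case of nested simulation.

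We apply the trade-off separately to pieces of the utility. A slowly varying piece tolerates a coarse step and can be averaged over many trajectories. A rapidly varying piece needs a fine step, but if it is small then few trajectories suffice. Whatever is not worth measuring becomes bias.

Our contributions are as follows. First, we prove that the best such decomposition is minimax optimal for each individual utility, at every budget and confidence level. Second, we show that the value of adaptivity depends on the order of measurement. It is bounded by a constant when time only runs forward, and it can change the rate when trajectories can be replayed. Third, we obtain necessary and sufficient conditions for the canonical rate, and a phase transition at Brownian regularity for discontinuous utilities.

### 1.1 Related Work

The closest literature is on nested simulation, where $G$ is a conditional expectation observed through independent inner samples. For a tail probability at accuracy $\epsilon$, a common inner sample size costs $O(\epsilon^{-3})$ (Gordy and Juneja, 2010), and sequential allocation costs $O(\epsilon^{-5/2})$ (Broadie et al., 2011). Giles and Haji-Ali (2019) show that multilevel Monte Carlo costs $O(\epsilon^{-5/2})$ with prescribed sample sizes and $O(\epsilon^{-2}\log^2\epsilon)$ with adaptive ones. Crépey et al. (2024) treat quantiles. The cost $O(\epsilon^{-2})$ is known for piecewise linear and twice differentiable functions (Bujok et al., 2015; Giles, 2015). For time discretizations, see Avikainen (2009) and Haji-Ali et al. (2022). These results analyze specific methods.

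Information-theoretic lower bounds exist for particular functionals (Lee and Valiant, 2021; Wang et al., 2022). Wang et al. bound the information per sample by different distances for fixed and adaptive designs, and our $L^2$ and $L^1$ norms play a similar role. Three very recent preprints concern optimal rates and adaptivity for nested expectations (Dewasurendra, 2026a,b; arXiv:2612.50848). Their titles point to convex, Lipschitz and kinked functions. We have not had their full texts, and claim no priority where they overlap with our case $H=0$. Allocation for estimating the whole law of $G$ is studied in arXiv:2612.50815.

Our estimators are built from known parts: stratified sampling (Haber, 1966), antithetic multilevel differences (Bujok et al., 2015), randomized debiasing (Rhee and Glynn, 2015; Blanchet and Glynn, 2015), and the classical Russian roulette. That a bias–variance problem is dual to a two-point testing problem goes back to Donoho and Liu (1991); see also Polyanskiy and Wu (2019). Here we carry out that duality when the learner also chooses the experiment, and identify the resulting norms.

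## 2 Risk-Sensitive Evaluation under a Data Budget

A fixed policy, run on an unknown system, produces a jointly measurable reward process $r$ on $[0,1]$ with integrable paths. The utility $\varphi\in L^1(\mathbb R)$ is known and vanishes outside $[0,1]$. The return and the value are
$$G=\int_0^1r(t)\,dt,\qquad V=\mathbb E\varphi(G).$$

For $s\in[0,1]$, let $\Psi_s$ be the set of measurable $\psi:\mathbb R\to[-1,1]$ that, if $s>0$, also satisfy $|\psi(x)-\psi(y)|\le|x-y|^s$. For $H\in[0,1)$, the class $\mathcal M(H,s,D)$ consists of the laws of $r$ with the following properties.

- **(A1)** $G$ has a density in $D\Psi_s$.
- **(A2)** $\mathbb E\big[|r(t)-r(u)|^6\,\mathbf 1\{G\in A\}\big]\le D|t-u|^{6H}|A|$ for all $t\ne u$ and all Borel sets $A$.

Here $|A|$ is Lebesgue measure. Given (A1), and after enlarging $D$, condition (A2) holds for uniformly $H$-Hölder paths, and with $H=0$ for any bounded reward. The scalar Langevin system with quadratic cost satisfies both conditions with $H=1/2$ and $s=0$ (Lemma A.3).

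We assume $D\ge D_0(H)$, a constant large enough to admit the Gaussian instances used in our lower bounds. Constants in $\lesssim$ and $\asymp$ depend only on $H,s,D$. In particular, they do not depend on $\varphi$.

**Measurement Protocols.** Let $r_1,r_2,\dots$ be independent copies of $r$. At each of at most $B$ steps, the learner chooses a pair $(i,t)$ and observes $r_i(t)$. The choice may depend on all earlier observations and on internal randomness. In the *streaming* protocol, the times chosen on each trajectory must be nondecreasing. In the *replay* protocol there is no restriction, as when stored trajectories are labelled on request.

For $\delta\in(0,1/8]$, let $\varepsilon_{\rm str}(\varphi,B,\delta)$ be the infimum of all $\epsilon$ for which some streaming learner achieves $\mathbb P(|\hat V-V|>\epsilon)\le\delta$ throughout $\mathcal M(H,s,D)$. Define $\varepsilon_{\rm rep}$ likewise. We write
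$$\eta=\sqrt{\log(1/\delta)/B},\qquad\alpha=\frac1{2H+1}.$$

**Randomized Riemann Sums.** Divide $[0,1]$ into cells of length $h_n=2^{-n}$ and draw an independent uniform time $T_k$ in each. The sum $\hat G_n=h_n\sum_kr(T_k)$ estimates $G$ to precision
$$\sigma_n=h_n^{H+1/2}$$
(Lemma A.1). Note that $\sigma_n^{-\alpha}=2^{n/2}$.

## 3 Characterizing the Minimax Error

A *piece* is a pair $(g,n)$ with $g\in C_c^\infty(\mathbb R)$ and an integer $n\ge0$. We measure its size at scale $\sigma_n$, and the bias caused by ignoring a function $f$, by
$$\|g\|_{p,n}=\sum_{k=0}^3\sigma_n^k\|g^{(k)}\|_{L^p},\qquad\|f\|_{-s}=\sup_{\psi\in\Psi_s}\int f\psi.$$
For $s=0$, the latter is the $L^1$ norm. For $p\in\{1,2\}$, give a piece the price $W_p(g,n)=h_n^{-1/2}\|g\|_{p,n}$, and set
$$K_p(\varphi,\eta)=\inf\Big\{\Big\|\varphi-\sum_ig_i\Big\|_{-s}+\eta\sum_iW_p(g_i,n_i)\Big\},\tag{1}$$
where the infimum is over finite families of pieces. This is a $K$-functional in the sense of interpolation theory.

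### 3.1 Streaming Setting

**Theorem 3.1 (Streaming).** *For all $H\in[0,1)$, $\varphi$, $B\ge1$ and $\delta\in(0,1/8]$,*
$$\varepsilon_{\rm str}(\varphi,B,\delta)\asymp K_2(\varphi,\eta).$$
*The upper bound is achieved with measurement times drawn before any data are seen.*

At fixed confidence, a piece contributes $\|g\|_{2,n}/\sqrt{h_nB}$ to (1). This is the standard deviation of an average over the $h_nB$ trajectories affordable at step-size $h_n$. The theorem says that no method improves on the best sum of such terms.

The lower bound uses a system in which the fine detail of the return accumulates early, while its rough location is revealed late. By the time a trajectory turns out to matter, the detail can no longer be measured. The upper bounds of Theorems 3.1, 3.3 and 3.4 are proved in Appendix B and the lower bounds in Appendix C. The remaining statements are proved in Appendix D.

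**Vector Case.** Let $r$ take values in $\mathbb R^d$ and let $\varphi$ vanish outside $[0,1]^d$. Replace $6$ by $2d+4$ in (A2), and let $\|g\|_{2,n}$ include all partial derivatives of order at most $d+2$.

**Theorem 3.2 (Streaming, vector case).** *With these definitions Theorem 3.1 holds in every dimension, with the constants and $D_0$ also depending on $d$.*

### 3.2 Replay Setting

With replay, the learner can inspect a trajectory coarsely and discard it if its return appears far from the support of a piece. For rough rewards, this screening costs no more than the final fine measurements.

**Theorem 3.3 (Replay, rough rewards).** *If $H<1/2$, then for all $\varphi$, $B$ and $\delta$,*
$$\varepsilon_{\rm rep}(\varphi,B,\delta)\asymp K_1(\varphi,\eta).$$
*The lower bound holds for every $H\in[0,1)$.*

Replay therefore replaces $L^2$ by $L^1$, which matters when the irregularity of $\varphi$ is concentrated on a small set.

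For $H\ge1/2$, screening can dominate the cost, and the geometry of the support enters. Let $S^w$ be the closed $w$-neighbourhood of a compact set $S$, and put
$$c_n(S)=\sum_{j=0}^n2^j|S^{\sigma_j}|,\qquad W_*(g,n)=c_n(\operatorname{supp}g)^{1/2}\|g\|_{2,n}.$$
Define $K_*$ by (1) with the price $W_*$.

**Theorem 3.4 (Replay, smoother rewards).** *If $H\in[1/2,1)$ and $L=1+\log B$, then for all $\varphi$, $B$ and $\delta$,*
$$L^{-1/2}K_*(\varphi,\eta)\lesssim\varepsilon_{\rm rep}(\varphi,B,\delta)\lesssim L^{1/12}K_*(\varphi,\eta).$$

**Nested Simulation.** Replace trajectories by independent scenarios. Each scenario supplies conditionally i.i.d. samples $X$ with conditional mean $G$. The learner sees only these samples, at most $B$ in total. Assume (A1) and $\mathbb E[|X-G|^6\mathbf 1\{G\in A\}]\le D|A|$.

**Corollary 3.5 (Nested simulation).** *Compute (1) with $H=0$. If the sample size of each scenario is fixed before its first sample, the minimax error is of order $K_2(\varphi,\eta)$. Without this restriction, it is of order $K_1(\varphi,\eta)$.*

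## 4 From Smooth to Discontinuous Utilities

In this section $\delta=1/8$ and $B\to\infty$.

### 4.1 Utilities with the Canonical Rate

Let $\mathcal B^\alpha_{p,1}$ denote the usual Besov space on $\mathbb R$.

**Corollary 4.1 (Canonical rate).** *We have $\varepsilon_{\rm str}=O(B^{-1/2})$ if and only if $\varphi\in\mathcal B^\alpha_{2,1}$. For $H<1/2$, we have $\varepsilon_{\rm rep}=O(B^{-1/2})$ if and only if $\varphi\in\mathcal B^\alpha_{1,1}$.*

Neither condition depends on the smoothness $s$ of the density. As an example, a function that is smooth apart from a cusp $|x-x_0|^\beta$, with $0<\beta\le1$, lies in $\mathcal B^\alpha_{p,1}$ exactly when $\beta+1/p>\alpha$. In nested simulation, adaptive sampling thus attains the canonical rate for every such cusp. Prescribed sample sizes attain it exactly when $\beta>1/2$.

### 4.2 Threshold Probabilities

Take $\varphi=\mathbf 1_{[0,1]}$. For a nonnegative cost, $V$ is the probability of staying within a limit.

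**Corollary 4.2 (Thresholds).** *The minimax errors have the following exact orders.*

| Regularity | Streaming | Replay |
|---|---|---|
| $H=0$ | $B^{-(1+s)/(3+2s)}$ | $B^{-1/2}\log B$ |
| $0<H<1/2$ | $B^{-(1+s)/(1+2s+2\alpha)}$ | $B^{-1/2}$ |
| $H=1/2$ | $B^{-1/2}\log B$ | $B^{-1/2}$ |
| $1/2<H<1$ | $B^{-1/2}$ | $B^{-1/2}$ |

Brownian regularity is critical for streaming: a logarithm is unavoidable there, and replay removes it. With $s=1$, the first row corresponds to the costs $\epsilon^{-5/2}$ and $\epsilon^{-2}\log^2\epsilon$ that Giles and Haji-Ali (2019) achieve under related assumptions.

### 4.3 Guidelines for Dividing the Budget

For a threshold, mollify $\varphi$ at the scales $\sigma_n$ and use the successive differences as pieces. Stop at the level given in Appendix D.4, and give each piece a share of the budget proportional to its price. In the streaming protocol, the share of step-size $h_n$ is then proportional to $h_n^{(2H-1)/4}$. Smooth rewards call mostly for coarse steps and rough rewards mostly for fine ones. At Brownian regularity, every dyadic step-size in use gets the same share.

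A fixed clock cannot reproduce these rates, whichever step-size it uses.

**Proposition 4.3 (Fixed clock).** *Let $\varphi=\mathbf 1_{[0,1]}$ and $1/h\in\mathbb N$. Any estimator that reads $M=hB$ trajectories on the grid $\{0,h,\dots,1-h\}$ has worst-case error $\gtrsim h^H+(hB)^{-1/2}\ge B^{-H/(2H+1)}$.*

## 5 Conclusions

Applied piece by piece, the trade-off between step-size and number of trajectories gives the minimax error for every compactly supported integrable utility. It also shows that adaptivity improves the worst-case order only if the learner can go back in time.

Several limitations remain. For replay with $H\ge1/2$, our general bounds differ by a factor $(\log B)^{7/12}$, which we have not closed. Replay with vector returns is not treated. The lower bounds concern a nonparametric class in which only rewards are observed, so a parametric model or access to the state may permit faster rates. Finally, the estimators use knowledge of $H,s,D$, and (A1) excludes returns with atoms.

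# Appendix

## A Moment Calculations

Call a random variable $e\ge0$ *tame* if $\mathbb E[(1+e)^6F(G)]\lesssim\int F$ for every Borel $F\ge0$. By (A1), it suffices that $\mathbb E[e^6\mathbf 1\{G\in A\}]\lesssim|A|$ for all Borel $A$.

**Lemma A.1.** *The variables $|\hat G_n-G|/\sigma_n$ are tame, uniformly in $n$. In particular, $\hat G_n\to G$ in probability.*

*Proof.* Let $N=2^n$, and let $X_k$ be $r(T_k)$ minus the average of $r$ over cell $k$. Given $r$, the $X_k$ are independent and centred. The Marcinkiewicz–Zygmund and Hölder inequalities give
$$\mathbb E\Big[\big|\textstyle\sum_kX_k\big|^6\,\Big|\,r\Big]\lesssim N^2\sum_k\mathbb E[|X_k|^6\mid r].$$
By Jensen's inequality and (A2), $\mathbb E[|X_k|^6\mathbf 1\{G\in A\}]\le DN^{-6H}|A|$. Since $\hat G_n-G=N^{-1}\sum_kX_k$, we obtain
$$\mathbb E[|\hat G_n-G|^6\mathbf 1\{G\in A\}]\lesssim N^{-3-6H}|A|=\sigma_n^6|A|.$$
Taking $A$ to be a large interval gives convergence in probability. ∎

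Fix a piece $(g,n)$ with $g\neq0$, and write $\sigma=\sigma_n$ and $S=\operatorname{supp}g$. Set $\Delta_0=g(\hat G_n)$ and $e_0=|\hat G_n-G|/\sigma$.

For $j\ge1$, group the cells of $\hat G_{n+j}$ into adjacent pairs. In each pair, an independent fair coin sends one measurement to an average $G^+$ and the other to an average $G^-$. Given $r$, each of $G^\pm$ has the law of $\hat G_{n+j-1}$, and their midpoint is $\hat G_{n+j}$. Set
$$\Delta_j=g(\hat G_{n+j})-\tfrac12\big(g(G^+)+g(G^-)\big),\qquad e_j=\max_\pm|G^\pm-G|/\sigma_{n+j}.$$
All $e_j$ are tame by Lemma A.1. Finally, let
$$g^\sharp(x)=\sup_y\frac{|g(y)|+\sigma^2|g''(y)|}{1+|x-y|/\sigma}.$$

**Lemma A.2.** *We have $\sum_{j\ge0}\mathbb E\Delta_j=\mathbb Eg(G)$ and $\int(g^\sharp)^2\lesssim\|g\|_{2,n}^2$. Moreover,*
$$\big(1+\operatorname{dist}(G,S)/\sigma\big)|\Delta_j|\lesssim2^{-j}(1+e_j)^2g^\sharp(G).\tag{2}$$

*Proof.* The partial sums telescope to $\mathbb Eg(\hat G_{n+j})$, which converges to $\mathbb Eg(G)$.

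Next, partition $\mathbb R$ into intervals $I_k$ of length $\sigma$, and let $a_k=\sup_{I_k}(|g|+\sigma^2|g''|)$. Then
$$g^\sharp(x)^2\le\sum_ka_k^2\big(1+\operatorname{dist}(x,I_k)/\sigma\big)^{-2},$$
so $\int(g^\sharp)^2\lesssim\sigma\sum_ka_k^2$. The elementary bound
$$\sup_I|f|\le|I|^{-1}\int_I|f|+\int_I|f'|\tag{3}$$
and Cauchy–Schwarz give $\sigma\sum_ka_k^2\lesssim\|g\|_{2,n}^2$.

For (2), put $z=\sigma_{n+j}e_j/\sigma\le2^{-j/2}e_j$. All arguments of $g$ in $\Delta_j$ lie within $\sigma z$ of $G$. Hence $|\Delta_j|\le2(1+z)g^\sharp(G)$, and $\Delta_j\ne0$ implies $\operatorname{dist}(G,S)\le\sigma z$. This settles $j=0$.

For $j\ge1$, Taylor's formula also gives $|\Delta_j|\le z^2(1+z)g^\sharp(G)$. Use this bound when $z\le1$ and the first bound when $z>1$. In both cases the left side of (2) is at most $8z^2g^\sharp(G)$. ∎

**Lemma A.3.** *Let $dx=ax\,dt+b\,dw$ with $x(0)=0$ and $b\ne0$, and let $r=x^2$. Then $r\in\mathcal M(1/2,0,D)$ for some $D$.*

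*Proof.* Constants here depend on $a,b$. The Karhunen–Loève expansion gives $x=\xi_1f_1+\xi_2f_2+y$, where $\xi$ is standard normal in $\mathbb R^2$, $y$ is independent of $\xi$, and $f_1,f_2,y$ are orthogonal in $L^2$. With $\lambda_i=\|f_i\|_2^2>0$, we have $G=\lambda_1\xi_1^2+\lambda_2\xi_2^2+\|y\|_2^2$.

The functions $f_i(t)=\mathbb E[\xi_ix(t)]$ are $\frac12$-Hölder. So $|r(t)-r(u)|\le|t-u|^{1/2}(1+|\xi|^2)Y_{t,u}$, where $Y_{t,u}$ depends only on $y$ and has uniformly bounded sixth moment. Given $y$, the set of $\xi$ with $G\in A$ has area at most $\pi|A|/\sqrt{\lambda_1\lambda_2}$. Since $(1+|\xi|^2)^6e^{-|\xi|^2/2}$ is bounded, (A1) and (A2) follow. ∎

## B Upper Bounds

### B.1 Estimating One Piece

A *probe* for $g$ measures one fresh trajectory and returns $Y$ with $\mathbb EY=\mathbb Eg(G)$. Its cost is the number of measurements.

**Lemma B.1.** *(a) There is a probe whose measurement times are independent of the trajectory, with $\mathbb EY^2\lesssim\int(g^\sharp)^2$ and expected cost $\lesssim2^n$.*

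*(b) Let $w_j\ge\sigma_j$, for $0\le j<n$, satisfy $\sum_j(\sigma_j/w_j)^6\lesssim1$. With replay, there is a probe with the same second-moment bound and expected cost $\lesssim1+\sum_{j<n}2^j|S^{w_j}|$.*

*Proof.* (a) Draw $j\ge0$ with probability $q_j\propto2^{-3j/2}$ and return $Y=\Delta_j/q_j$. The expected cost is $\sum_jq_j2^{n+j}\lesssim2^n$. By (2) and tameness,
$$\mathbb EY^2=\sum_j\mathbb E\Delta_j^2/q_j\lesssim\sum_j2^{-j/2}\int(g^\sharp)^2.$$
Lemma A.2 gives unbiasedness.

(b) Draw an independent uniform variable $U\in[0,1]$. For $j=0,\dots,n-1$ in turn, compute a pilot sum $\tilde G_j$ at step-size $h_j$, using fresh random times on the same trajectory. Put
$$\pi_j=\big(1+\operatorname{dist}(\tilde G_j,S)/w_j\big)^{-2}.$$
If $U>\pi_j$, stop and return $0$. If all stages are passed, compute $Y$ from (a) with fresh times and return $Y/\Pi$. Here $\Pi=\min_j\pi_j$, with $\Pi=1$ if $n=0$.

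The output is $\tilde Y=\mathbf 1\{U\le\Pi\}Y/\Pi$. Integrating over $U$ gives $\mathbb E\tilde Y=\mathbb EY$ and $\mathbb E\tilde Y^2=\mathbb E[Y^2/\Pi]$.

Let $R=\max_j|\tilde G_j-G|/w_j$. Bounding $R^6$ by a sum shows that $R$ is tame. Also
$$1/\Pi\le(1+R)^2\big(1+\operatorname{dist}(G,S)/\sigma\big)^2.$$
By (2) and the inequality $a^4b^2\le a^6+b^6$,
$$\mathbb E\tilde Y^2\lesssim\sum_j2^{-j/2}\,\mathbb E\big[(1+e_j)^4(1+R)^2g^\sharp(G)^2\big]\lesssim\int(g^\sharp)^2.$$

The first stage has bounded expected cost. The stage following pilot $j$ has expected cost $\lesssim2^j$ and is reached with probability at most $\mathbb E\pi_j$. By the triangle inequality,
$$\pi_j\le\big(1+|\tilde G_j-G|/\sigma_j\big)^2\big(1+\operatorname{dist}(G,S)/w_j\big)^{-2}.$$
On the line, $w\mapsto|S^w|$ is concave, so $|S^{\lambda w}|\le\max(1,\lambda)|S^w|$. Tameness therefore gives
$$\mathbb E\pi_j\lesssim\int\big(1+\operatorname{dist}(x,S)/w_j\big)^{-2}dx=\int_0^\infty\frac{2|S^{\lambda w_j}|}{(1+\lambda)^3}\,d\lambda\le2|S^{w_j}|.\qquad∎$$

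### B.2 Combining the Pieces

**Lemma B.2.** *Suppose finitely many functions $g_i$ have probes with second moments at most $v_i>0$ and expected costs at most $c_i>0$. Let $Q=\sum_i\sqrt{v_ic_i}$. Then at most $B$ measurements suffice to estimate $\sum_i\mathbb Eg_i(G)$ with error $\lesssim\eta Q$, with probability at least $1-\delta$.*

*Proof.* Let $k=\lceil4\log(1/\delta)\rceil$, $b=B/k$ and $\lambda_i=b\sqrt{v_i/c_i}/(16Q)$. Run probe $i$ an independent Poisson$(\lambda_i)$ number of times, divide the sum of its outputs by $\lambda_i$, and add over $i$.

The result is unbiased, with variance at most $\sum_iv_i/\lambda_i=16Q^2/b$ and expected cost at most $b/16$. Abort with output $0$ if the cost would exceed $b$. By the Markov and Chebyshev inequalities, the error is at most $16Q/\sqrt b$ with probability at least $7/8$. By Hoeffding's inequality, the median of $k$ independent runs fails with probability at most $e^{-9k/32}\le\delta$. ∎

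### B.3 Upper Bounds in Theorems 3.1, 3.3 and 3.4

Take any family of pieces. By (A1), estimating $\sum_i\mathbb Eg_i(G)$ in place of $V$ causes bias at most $D\|\varphi-\sum_ig_i\|_{-s}$. By Lemma B.2, it remains to bound the contribution of each piece to $Q$ by its price.

*Theorem 3.1.* Lemmas B.1(a) and A.2 give a contribution $\lesssim2^{n/2}\|g\|_{2,n}=W_2(g,n)$. All measurement times can be drawn in advance and visited in increasing order.

*Theorem 3.3.* Use a smooth partition of unity at scale $\sigma=\sigma_n$ to write $g=\sum_kg_k$, with $g_k$ supported in $[(k-1)\sigma,(k+1)\sigma]$. Let $a_k=\|g_k\|_\infty+\sigma^2\|g_k''\|_\infty$. Then $\int(g_k^\sharp)^2\lesssim\sigma a_k^2$, and (3) gives $\sigma\sum_ka_k\lesssim\|g\|_{1,n}$.

Apply Lemma B.1(b) to each nonzero $g_k$ with $w_j=\sigma_j(\sigma_j/\sigma)^{\alpha-1/2}$. These widths are admissible because $\alpha>1/2$. The expected cost is
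$$\lesssim1+\sum_{j<n}2^jw_j=1+\sum_{j<n}(\sigma_j\sigma)^{1/2-\alpha}\lesssim\sigma^{1-2\alpha}=2^n\sigma.$$
The contribution is therefore $\lesssim2^{n/2}\sigma\sum_ka_k\lesssim W_1(g,n)$.

*Theorem 3.4.* Since $c_n(S)\ge2^n|S|$, Cauchy–Schwarz gives $\|g\|_{-s}\le\|g\|_1\le2^{-n/2}W_*(g,n)$. Pieces with $2^n>\eta^{-2}$ can thus be dropped without increasing the expression in (1). The remaining pieces have $n+1\lesssim L$.

For these, apply Lemma B.1(b) with $w_j=(n+1)^{1/6}\sigma_j$. The expected cost is $\lesssim L^{1/6}c_n(S)$, so the contribution is $\lesssim L^{1/12}W_*(g,n)$. ∎

## C Lower Bounds

### C.1 A Gaussian Reward Process

**Lemma C.1.** *For each $H\in[0,1)$ and $B\ge1$, there is a centred Gaussian process $Z$, vanishing on $(1/2,1]$, such that $I=\int_0^1Z$ satisfies*
$$\operatorname{Var}I\lesssim1,\qquad\mathbb E|Z(t)-Z(u)|^2\lesssim|t-u|^{2H},$$
$$\operatorname{Var}\big(I\mid Z(t_1),\dots,Z(t_N)\big)\gtrsim N^{-1/\alpha}$$
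*for any $1\le N\le B$ times. The constants depend only on $H$.*

*Proof.* Below, the $\xi$'s are independent standard normals. For $H>0$, let $\Theta(x)=\min(x,1-x)_+$ and
$$Z(t)=\sum_{j\ge1}2^{-jH}\sum_{0\le k<2^{j-1}}\xi_{jk}\Theta(2^jt-k).$$
The series converges uniformly almost surely. The increment variance is at most $2\sum_j2^{-2jH}\min(1,2^j|t-u|)^2\lesssim|t-u|^{2H}$. Since $Z(0)=0$, this also bounds $\operatorname{Var}I$.

Take the least $j$ with $2^{j-1}\ge2N$. At least $N$ tents of level $j$ vanish at all the given times, so their coefficients are independent of the observations and of all other coefficients. The conditional variance is therefore at least $N(2^{-jH-j}/4)^2\gtrsim N^{-1-2H}$.

For $H=0$, divide $[0,1/2]$ into $2B$ equal cells and put $Z=\xi_0+\xi_k$ on cell $k$. Suppose $N'\le N$ cells are observed. Then $2I$ is a known quantity, plus $(1-N'/(2B))\xi_0$, plus an independent term. The conditional variance of $\xi_0$ is $1/(N'+1)$, so that of $I$ is at least $1/(32N)$. The other two bounds are immediate. ∎

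Let $\gamma_u$ be the $N(0,u)$ density and $\gamma=\gamma_1$. For $G$ independent of $Z$, define
$$r(t)=Z(t)+8(t-\tfrac12)_+\,(G-I).\tag{4}$$
Then $\int_0^1r=G$, and $\mathbb E[|r(t)-r(u)|^6\mid G]\lesssim(1+|G|)^6|t-u|^{6H}$. For $D\ge D_0(H)$, the process (4) thus lies in $\mathcal M(H,s,D)$ whenever $G$ has a density in $\Psi_s$ bounded by $\frac32\gamma$.

### C.2 Two Hypotheses from Duality

Fix $p\in\{1,2,*\}$. Put $\zeta=\eta$ if $p\in\{1,2\}$, and $\zeta=\eta/\sqrt L$ if $p=*$.

The map $K_p(\cdot,\zeta)$ is a seminorm on $L^1(\mathbb R)$ dominated by $\|\cdot\|_{-s}\le\|\cdot\|_1$. By the Hahn–Banach theorem, there is $\psi\in L^\infty$ such that
$$\int\varphi\psi=K_p(\varphi,\zeta),\qquad\Big|\int f\psi\Big|\le K_p(f,\zeta)\quad\text{for all }f\in L^1.$$
In particular, $|\int g\psi|\le\zeta W_p(g,n)$ for every piece. The set $\Psi_s$ is convex, symmetric and weak-$*$ closed (by Arzelà–Ascoli when $s>0$). Since $|\int f\psi|\le\|f\|_{-s}$, the bipolar theorem gives $\psi\in\Psi_s$.

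Fix a smooth cutoff $\chi$, equal to $1$ on $[0,1]$ and supported in $[-1,2]$. Fix also a smooth probability density $\chi_0$ supported in $[2,3]$. Let $a=\int\chi\psi$, so that $|a|\lesssim\min(1,\zeta)$. For a small constant $c>0$, set
$$v=c\,(\chi\psi-a\chi_0)/\gamma.$$
Then $\int v\gamma=0$. For small $c$, also $|v|\le1/2$ and $\gamma(1+v)\in\Psi_s$.

Let $P_0$ and $P_1$ be the laws of (4) when $G$ has density $\gamma$ and $\gamma(1+v)$, respectively. Their values differ by $cK_p(\varphi,\zeta)$. Multiplication by the fixed function $\chi/\gamma$ increases prices by at most a constant factor, and $|\int g\chi_0/\gamma|\lesssim W_p(g,n)$. Hence
$$\Big|\int vg\Big|\lesssim c\,\zeta\,W_p(g,n).\tag{5}$$
Implied constants in this appendix do not depend on $c$. For $p\in\{1,2\}$, the same argument gives (5) for every smooth $g$ with $\|g\|_{p,n}<\infty$.

Let $\mathrm{KL}$ be the divergence of the learner's transcript law under $P_0$ from that under $P_1$. In each case we will show
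$$\mathrm{KL}\lesssim c^2\eta^2B=c^2\log(1/\delta).\tag{6}$$

This suffices. For small $c$, it gives $\mathrm{KL}\le\frac14\log(1/\delta)$. An estimator with error below $cK_p(\varphi,\zeta)/2$ would yield a test with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Theorem 2.2) then requires $4\delta\ge e^{-\mathrm{KL}}\ge\delta^{1/4}$, which fails for $\delta\le1/8$. Finally, $K_p(\varphi,\zeta)\ge(\zeta/\eta)K_p(\varphi,\eta)$.

### C.3 The Likelihood Ratio

We work under $P_0$, and label trajectories in the order they are first used. Given the transcript so far, the trajectories are independent, and each has the Gaussian conditional law given its own observed values. This holds for adaptive designs because each choice depends only on the past and on independent randomness.

The return of a trajectory thus has a posterior $N(m,\tau)$, initially $N(0,1)$. A measurement changes $(m,\tau)$ to $(m',\tau')$. The new variance $\tau'$ is determined before the value is seen, and $m'\sim N(m,\tau-\tau')$.

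Observations at $t_1,\dots,t_N$ are functions of the $Z(t_k)$ and of $G-I$. If $\nu$ is the conditional variance in Lemma C.1, it follows that
$$\tau\ge\frac\nu{1+\nu}\gtrsim N^{-1/\alpha}\qquad(N\ge1).\tag{7}$$

Write $v_u=v*\gamma_u$. Since $dP_1/dP_0=1+v(G)$ for one trajectory, the likelihood ratio of the transcript is the product over trajectories of
$$\Lambda=1+v_\tau(m)\in[\tfrac12,\tfrac32].$$
Each step changes one factor from $\Lambda$ to $\Lambda'$, and $\Lambda'$ has conditional mean $\Lambda$. For $x\ge1/3$, we have $-\log x\le1-x+\frac92(x-1)^2$. Applying this to $x=\Lambda'/\Lambda$ gives
$$\mathrm{KL}\le18\,\mathbb E\sum_{\rm steps}(\Lambda'-\Lambda)^2.\tag{8}$$

### C.4 Streaming: Lower Bound in Theorem 3.1

Here $p=2$. For $u\in(0,1]$, choose $n$ with $\sigma_n\asymp\sqrt u$. For $f\in L^2$ we have $\int v_uf=\int v\,(f*\gamma_u)$ and $\|f*\gamma_u\|_{2,n}\lesssim\|f\|_2$. So (5) gives
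$$\|v_u\|_2^2\lesssim c^2\eta^2u^{-\alpha}.$$

Consider one trajectory. Its measurements at times $t\le1/2$ come first and reveal only values of $Z$. They leave $(m,\tau)=(0,1)$ and $\Lambda=1$. The first measurement after time $1/2$ reveals $G-I$, and later ones reveal nothing more.

Only that one step contributes to (8). Suppose it is the $N$-th measurement of the trajectory. Then $m'\sim N(0,1-\tau')$ with $1-\tau'\ge1/(1+\operatorname{Var}I)\gtrsim1$, so $m'$ has a bounded density. By (7),
$$\mathbb E[(\Lambda'-1)^2\mid\text{past}]\lesssim\|v_{\tau'}\|_2^2\lesssim c^2\eta^2N.$$
These numbers $N$ sum to at most $B$, which proves (6). ∎

### C.5 Replay: Lower Bound in Theorem 3.3

For a Brownian motion $w$, the process $y\mapsto v_{\tau-y}(m+w_y)$ is a martingale. The Itô isometry gives
$$\mathbb E[(\Lambda'-\Lambda)^2\mid\text{past}]=\int_{\tau'}^\tau\int(v_u')^2\,dN(m,\tau-u)\,du.$$
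Say that a step *crosses* $u$ if $\tau'<u\le\tau$. Define the measure
$$\mu_u=\mathbb E\sum_{\text{steps crossing }u}N(m,\tau-u).$$
Its total mass is $|\mu_u|=\mathbb E\,\#\{i:\tau_i<u\}$, where $\tau_i$ is the final posterior variance of trajectory $i$. Now (8) becomes
$$\mathrm{KL}\le18\int_0^1\int(v_u')^2\,d\mu_u\,du.\tag{9}$$

Let $p=1$. Apply (5) to $g=\gamma_u'(x-\cdot)$ with $\sigma_n\asymp\sqrt u$. Since $\|g\|_{1,n}\lesssim u^{-1/2}$, we get $\|v_u'\|_\infty^2\lesssim c^2\eta^2u^{-1-\alpha}$. By (9) and (7),
$$\mathrm{KL}\lesssim c^2\eta^2\,\mathbb E\sum_i\int_{\tau_i}^1u^{-1-\alpha}du\lesssim c^2\eta^2\,\mathbb E\sum_i(\tau_i^{-\alpha}-1)\lesssim c^2\eta^2B.$$
No restriction on $H$ was used. ∎

### C.6 Replay: Lower Bound in Theorem 3.4

Here $p=*$, and we again start from (9). By (7), $\mu_u=0$ unless $u\gtrsim B^{-1/\alpha}$. It therefore suffices to show
$$\int(v_u')^2d\mu_u\lesssim c^2\zeta^2B/u,\tag{10}$$
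since integration then gives $\mathrm{KL}\lesssim c^2\zeta^2BL=c^2\eta^2B$.

For $u>\sigma_1^2$, apply (5) with $n=0$ to $\gamma_u'(x-\cdot)$ times a fixed cutoff equal to $1$ on $[-1,3]$. This gives $\|v_u'\|_\infty\lesssim c\zeta$, and (10) follows from $|\mu_u|\le B$. From now on, let $\sigma_{n+2}^2<u\le\sigma_{n+1}^2$ with $n\ge0$.

**Step 1.** *For every compact $S$, we have $\int_S(v_u')^2\lesssim c^2\zeta^2c_n(S)/u$.*

Let $f$ be supported in $S$ with $\|f\|_2\le1$. Split $\gamma_u'=\sum_k\theta_k$ by a smooth partition of unity at scale $\sigma_n$, so that $\sum_k\|\theta_k\|_{1,n}\lesssim u^{-1/2}$. Each $f*\theta_k$ is supported in a translate of $S^{\sigma_n}$, and $c_n(S^{\sigma_n})\le2c_n(S)$. Also $\|f*\theta_k\|_{2,n}\le\|\theta_k\|_{1,n}$. Summing (5) over $k$ gives
$$\Big|\int fv_u'\Big|=\Big|\int v\,(f*\gamma_u')\Big|\lesssim c\zeta\sqrt{c_n(S)/u}.$$
Take the supremum over $f$.

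**Step 2.** *For $u<w\le1$, we have $\mu_u\le\mu_w*\gamma_{w-u}$.*

Fix a bounded $F\ge0$ and one trajectory. Follow the process $\int F\,dN(m,\tau-u)$, and freeze it just before a step that crosses $u$. Crossing is decided before the observation, so this is a nonnegative martingale.

Just before a step that crosses $w$, the martingale equals $\int F*\gamma_{w-u}\,dN(m,\tau-w)$. A trajectory that crosses $u$ crosses $w$ at the same step or earlier. Optional stopping and summation over trajectories give $\int F\,d\mu_u\le\int F*\gamma_{w-u}\,d\mu_w$.

**Step 3.** For $j\le n$ and $w=\sigma_j^2$, we have $w\ge2u$, so $\gamma_{w-u}\le\sqrt2\,\gamma_w$. By Step 2, $\mu_u$ has a density bounded by
$$\rho=\sqrt2\,\min_{j\le n}\ \mu_{\sigma_j^2}*\gamma_{\sigma_j^2}.$$
This function is continuous and vanishes at infinity. Apply Step 1 to the sets $\{\rho\ge y\}$ and integrate over $y>0$:
$$\int(v_u')^2d\mu_u\lesssim\frac{c^2\zeta^2}u\sum_{j\le n}2^j\int\sup_{|x'-x|\le\sigma_j}\rho(x')\,dx\lesssim\frac{c^2\zeta^2}u\sum_{j\le n}2^j|\mu_{\sigma_j^2}|.$$
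The last inequality uses $\int\sup_{|x'-x|\le\sigma}\gamma_{\sigma^2}(x')\,dx\lesssim1$.

By (7), $\sum_j2^j\mathbf 1\{\tau_i<\sigma_j^2\}$ is at most a constant times the number of measurements on trajectory $i$. Hence $\sum_j2^j|\mu_{\sigma_j^2}|\lesssim B$, which proves (10). ∎

## D Vector Case and Corollaries

### D.1 Proof of Theorem 3.2

Lemma A.1 holds coordinatewise with the exponent $2d+4$. In the definition of $g^\sharp$, use the Hessian and raise the denominator to the power $d$. The embedding $W^{d,2}\subset L^\infty$ on cubes of side $\sigma$ replaces (3). Since $(1+|x|)^{-2d}$ is integrable, again $\int(g^\sharp)^2\lesssim\|g\|_{2,n}^2$.

Taylor's formula gives $|\Delta_j|\lesssim2^{-j}(1+e_j)^{d+2}g^\sharp(G)$. Lemmas B.1(a) and B.2 now apply unchanged and give the upper bound.

For the lower bound, use (4) with $d$ independent copies of $Z$. Take $\chi$ and $\chi_0$ supported in $[-1,2]^d$ and $[2,3]^d$. Under $P_0$, each posterior is Gaussian with covariance $\tau$ times the identity, with the same $\tau$ as before. Appendices C.2–C.4 then apply as written. ∎

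### D.2 Proof of Corollary 3.5

Let $\hat G_n$ be the mean of $2^n$ inner samples, and let $G^\pm$ be the means of its two halves. The proof of Lemma A.1 applies with $X-G$ in place of $X_k$, so the upper bounds follow as in Appendix B.

For the lower bounds, let each sample be $G$ plus independent $N(0,1)$ noise. After $N$ samples, $\tau=1/(N+1)$. Thus (7) holds with $\alpha=1$, and Appendix C.5 applies.

For prescribed sample sizes, reveal all $N$ samples of a scenario in one step. This step starts from $(m,\tau)=(0,1)$ and has $1-\tau'\ge1/2$, so the estimate of Appendix C.4 applies. ∎

### D.3 Proof of Corollary 4.1

We use two standard facts. First, $\mathcal B^\alpha_{p,1}$ is the real interpolation space $(L^p,W^{3,p})_{\alpha/3,1}$. Its norm is therefore equivalent to the infimum of $\sum_n\sigma_n^{-\alpha}\|f_n\|_{p,n}$ over expansions $f=\sum_{n\ge0}f_n$ in $L^p$ with $f_n\in W^{3,p}$ (Adams and Fournier, 2003, Chapter 7). Second, if a bounded sequence in $\mathcal B^\alpha_{p,1}$ converges as tempered distributions, its limit lies in $\mathcal B^\alpha_{p,1}$ (Bahouri et al., 2011, Chapter 2).

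Suppose $\varphi\in\mathcal B^\alpha_{p,1}$. Multiply an expansion of $\varphi$ by $\chi$. The new expansion converges to $\varphi$ in $L^1$. Truncating it and mollifying the finitely many remaining terms gives $K_p(\varphi,\eta)\lesssim\eta\|\varphi\|_{\mathcal B^\alpha_{p,1}}$.

Conversely, suppose $K_p(\varphi,\eta)=O(\eta)$ along a sequence $\eta\to0$. Near-minimizers in (1) are then bounded in $\mathcal B^\alpha_{p,1}$. They converge to $\varphi$ in $\|\cdot\|_{-s}$, hence as tempered distributions. So $\varphi\in\mathcal B^\alpha_{p,1}$, and Theorems 3.1 and 3.3 finish the proof. ∎

### D.4 Proof of Corollary 4.2

Let $p\in\{1,2\}$, $\eta\le1$ and $\kappa=1+s+\alpha-1/p>0$. Let $J$ be the largest integer with $\sigma_J^\kappa\ge\eta$. We claim that
$$K_p(\mathbf 1_{[0,1]},\eta)\asymp\eta\sum_{n=0}^J\sigma_n^{1/p-\alpha}.\tag{11}$$

*Upper bound.* Let $\varphi_n$ be the convolution of $\varphi$ with an even smooth mollifier rescaled to $[-\sigma_n,\sigma_n]$. Put $g_0=\varphi_0$ and $g_n=\varphi_n-\varphi_{n-1}$. The function $g_n$ is supported on a set of measure $\lesssim\sigma_n$, and $\sigma_n^k|g_n^{(k)}|\lesssim1$ for $k\le3$. So $W_p(g_n,n)\lesssim\sigma_n^{1/p-\alpha}$.

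The remainder $\varphi-\varphi_J$ is a sum of two bounded functions, each with zero integral and supported within $\sigma_J$ of a jump. Hence $\|\varphi-\varphi_J\|_{-s}\lesssim\sigma_J^{1+s}\asymp\eta\sigma_J^{1/p-\alpha}$.

*Lower bound.* Fix $\omega\in C_c^\infty(-1,1)$ with $\omega'(0)=-1$. Put
$$\psi_n=\eta\,\sigma_n^{1/p-1-\alpha}\,\omega''(\cdot/\sigma_n),\qquad\psi=\sum_{n\le J}\psi_n.$$
Then $\int\varphi\psi$ equals the right side of (11). Since $\sum_{n\le J}\eta\sigma_n^{-\kappa}\lesssim1$, the function $\psi$ lies in a constant multiple of $\Psi_s$.

For a piece $(g,k)$, apply Hölder's inequality, either directly or after two integrations by parts:
$$\Big|\int\psi_ng\Big|\lesssim\eta\,\sigma_n^{-\alpha}\min\{1,(\sigma_n/\sigma_k)^2\}\,\|g\|_{p,k}.$$
Because $0<\alpha<2$, summing over $n$ gives $|\int\psi g|\lesssim\eta W_p(g,k)$. Pairing any decomposition in (1) with $\psi$ shows that $\int\varphi\psi\lesssim K_p(\varphi,\eta)$. This proves (11).

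The right side of (11) is of order $\eta$ if $\alpha<1/p$, of order $\eta\log(e/\eta)$ if $\alpha=1/p$, and of order $\eta^{(1+s)/\kappa}$ if $\alpha>1/p$. Theorems 3.1 and 3.3 now give every entry of the table except the replay upper bound for $H\ge1/2$. That bound follows from $\mathcal M(H,s,D)\subset\mathcal M(1/4,s,D)$, since Appendix B holds for every $D$. ∎

### D.5 Proof of Proposition 4.3

Let $\xi\sim N(0,1)$. The derivative of $a\mapsto\mathbb P(\xi+a\in[0,1])$ is bounded below by a positive constant on $[0,1/4]$.

The processes $r\equiv\xi$ and $r(t)=\xi+\frac12h^H\sin^2(\pi t/h)$ agree on the grid, while their returns differ by $h^H/4$. The processes $r\equiv\xi$ and $r\equiv\xi+1/(4\sqrt M)$ give data with divergence $1/32$. All of them lie in $\mathcal M(H,s,D)$. The two-point argument of Appendix C.2, applied to each pair, gives error $\gtrsim h^H+M^{-1/2}$. At least one of these two terms is at least $B^{-H/(2H+1)}$. ∎
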